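# Optimal Circuit Depth versus Sample Complexity in Partial Quantum Shadow Tomography of X-Structured Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial quantum shadow tomography (PQST) estimates the diagonal and anti-diagonal of an $n$-qubit state from single-qubit measurements, with a sampling overhead of order $2^n$. We determine how much of this overhead entangling gates can remove. We allow single-copy, ancilla-free measurements with $D$ layers of arbitrary two-qubit gates and arbitrary connectivity. The optimal variance for anti-diagonal Pauli strings then lies between $2^{n/2^D}$ and $2^{\lceil n/2^D\rceil}$. Learning an X-state to small trace-norm error $\epsilon$ takes $\Theta(2^{n+n/2^D}/\epsilon^2)$ copies, even adaptively. For Pauli strings of active order $k$ there is a threshold at $k=n/2$. Up to it, one layer of CNOT gates replaces the factor $2^k$ in the PQST variance by a polynomial. For fixed $k/n>1/2$, a factor exponential in $n/2^D$ is unavoidable. The lower bounds rest on an exact identity: a product of commuting $L$-local projectors is an average of contractions that ignore a random set of sites of density $1-2^{-1/L}$. The identity also gives a Chernoff bound for the Hamming weight of depth-$D$ circuit outputs, with the optimal factor $2^D$ in place of the previous $4^D$.

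## I. Introduction

Shadow tomography [1, 2] predicts many properties of a quantum state from one measurement record. Sengupta, Chatterjee, Sreejith and Mahesh [3] adapted it to structured operators by sorting matrix elements according to their *active order*, the Hamming distance between the row and column labels. Their PQST protocol uses only single-qubit gates. It estimates every $k$-active Pauli string with variance about $\binom nk2^k$. Its main case, X-tomography, recovers the diagonal and anti-diagonal with variance of order $2^n$. They ask which measurement sets are optimal for such tasks.

Entangling gates are known to help. Ippoliti [4] introduced shadows based on Bell and GHZ measurements of small blocks. Patel et al. [5] and Faroß et al. [6] measure all active qubits in one GHZ basis. This lowers the variance to $O\big(\binom nk\big)$, using circuits of logarithmic depth.

Lower bounds at intermediate depth are less developed. Chen, Gong and Ye [7] characterized the cost of Pauli estimation with unrestricted measurements. Xu et al. [8] treated measurements that factorize over blocks. General shallow circuits do not factorize, because their light cones overlap. The usual remedy is to keep only outputs with disjoint light cones, as in the depth lower bounds of Du et al. [9]. This guarantees only of order $n/4^D$ outputs. The same factor $4^D$ appears in the concentration bound of Anshu and Metger [10]. Exponents governed by a single light cone, of size $2^D$, are known for classical randomness [11] and for quantum networks with bipartite sources [12]. We know of no such bound for general quantum circuits.

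Here we prove one, with a constant that is exact for X-tomography. It shows that each layer of gates takes the square root of the overhead and that no circuit does better. For 64 qubits and $D=0,\dots,6$, the optimal variances for anti-diagonal strings are exactly

$$2^{64},\quad 2^{32},\quad 2^{16},\quad 256,\quad 16,\quad 4,\quad 2.$$

Disjoint GHZ blocks attain these values, so overlapping gates and non-Clifford gates bring no gain. Adaptivity across copies changes the sample complexity by at most a constant factor.

Sec. II sets up the model and proves the identity behind the lower bounds. Sec. III gives the protocols. Sec. IV states the resulting sample complexities for X and non-X tomography, and Sec. V concludes. The remaining proofs are in the appendices.

## II. Theory

### A. Active orders and shallow measurements

We use the terminology of Ref. [3]. An entry $\rho_{xy}$ is $k$-active when $|x\oplus y|=k$. A Pauli string is $k$-active when exactly $k$ of its letters are $X$ or $Y$. An operator is X-structured when its only nonzero entries are 0-active or $n$-active, and an X-state is an X-structured density matrix. We write $\bar x$ for the bitwise complement of $x$.

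A *depth-$D$ state* is obtained from a pure product state by $D$ layers of disjoint two-qubit gates. The gates and the pairs they act on are arbitrary.

A *depth-$D$ measurement* is a POVM whose elements are nonnegative multiples of projectors $|\psi\rangle\langle\psi|$ onto depth-$D$ states. This covers any random ancilla-free circuit of depth $D$ followed by single-qubit readout, even readout with feed-forward. An *adaptive protocol* measures copies one at a time and may choose each measurement from the earlier outcomes.

For $1\le k\le n$, define the optimal overhead

$$\Lambda_D(n,k)=\inf\ \max_{P,\rho}\ \mathrm{Var}_\rho[\hat P].\tag{1}$$

The maximum runs over $k$-active strings $P$ and states $\rho$. The infimum runs over depth-$D$ measurements, chosen independently of $P$, and over unbiased single-shot estimators $\hat P$.

### B. Overhead and active weight

Fix a measurement, and let $\pi$ be the distribution of its outcome $\psi$ on the maximally mixed state. For traceless $O$ we have $\mathbb E_\pi\langle O\rangle_\psi=0$. Replacing the input by $(\mathbb 1+\eta O)/2^n$ multiplies the probability of each outcome by $1+\eta\langle O\rangle_\psi$.

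The following reduction is standard; compare Refs. [7, 8]. Appendix A gives the proof.

**Lemma 1.** *Let $\mathcal O$ be a finite set of traceless Hermitian operators with $O^2=\mathbb 1$. Suppose every allowed measurement satisfies*

$$\frac1{|\mathcal O|}\sum_{O\in\mathcal O}\mathbb E_\pi\langle O\rangle_\psi^2\le\kappa .$$

*(a) For any allowed measurement and any unbiased estimators, some $O\in\mathcal O$ has variance at least $1/\kappa$ on the maximally mixed state.*

*(b) Suppose an adaptive protocol is told $O\in\mathcal O$ after measuring, and estimates $\mathrm{Tr}(O\rho)$ within $\epsilon\le1/6$ with probability at least $2/3$ for every $\rho$. Then it uses at least $2/(81\kappa\epsilon^2)$ copies.*

Define the *active weight* of a pure state with amplitudes $\psi_x$ by

$$\omega_k(\psi)=\sum_{|x\oplus y|=k}|\psi_x|^2|\psi_y|^2 .$$

It is the probability that two independent computational-basis samples are at distance $k$. The $2^n\binom nk$ strings of active order $k$ form an orthogonal basis for the matrices with only $k$-active entries. Parseval's identity therefore gives, for a uniformly random such string,

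$$\mathbb E_P\langle P\rangle_\psi^2=\omega_k(\psi)\Big/\binom nk .\tag{2}$$

It remains to bound the active weights of shallow states.

### C. The erasure identity

Let $\psi=U\bigotimes_j\phi_j$ be a depth-$D$ state, and put $Q_j=U(\mathbb 1-|\phi_j\rangle\langle\phi_j|)U^\dagger$. These projectors commute, each acts on at most $2^D$ qubits, and $|\psi\rangle\langle\psi|=\prod_j(\mathbb 1-Q_j)$.

Refs. [10, 13] obtain concentration bounds by approximating a ground-state projector with polynomials in the local terms. We use an exact representation instead.

**Theorem 1.** *Let $Q_1,\dots,Q_m$ be commuting projectors on $n$ finite-dimensional sites, each acting on at most $L$ sites, and let $\Pi=\prod_j(\mathbb 1-Q_j)$. There are Hermitian operators $W_I$, indexed by $I\subseteq[n]$, such that $\|W_I\|_\infty\le1$, $W_I$ acts as the identity on the sites in $I$, and*

$$\Pi=\mathbb E_I\,W_I .\tag{3}$$

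*Here $I$ contains each site independently with probability $q=1-2^{-1/L}$.*

There is no restriction on how many projectors touch a site. Operationally, $\mathrm{Tr}(\Pi\rho)$ has an unbiased estimator with values in $[-1,1]$ even after heralded erasures at rate $q$.

*Proof.* Put $z=2^{1/L}$ and $\delta=z-1$, so that $\Pr[I]=\delta^{|I|}z^{-n}$. Let $F_j$ be the set of sites on which $Q_j$ acts. Define

$$E_J=\prod_{j:\,F_j\cap J=\emptyset}(\mathbb 1-Q_j),\qquad W_I=\sum_{J\supseteq I}(-\delta)^{|J\setminus I|}\,z^{\,n-|J|}\,E_J .$$

Each $E_J$ acts as the identity on $J$, so $W_I$ acts as the identity on $I$. The coefficient of $E_J$ in $\mathbb E_IW_I$ is

$$z^{-|J|}\sum_{I\subseteq J}\delta^{|I|}(-\delta)^{|J\setminus I|}.$$

This equals one for $J=\emptyset$ and zero otherwise. Since $E_\emptyset=\Pi$, Eq. (3) follows.

To bound the norm, fix a joint eigenspace of the $Q_j$. On it, $E_J=1$ if $J$ meets every $F_j$ with $Q_j=1$, and $E_J=0$ otherwise. Put $V=[n]\setminus I$ and $G=\{F_j:Q_j=1,\ F_j\subseteq V\}$. The eigenvalue of $W_I$ is then

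$$w(V,G)=\sum_{\substack{J\subseteq V\\ J\text{ meets every }F\in G}}(-\delta)^{|J|}z^{|V|-|J|}.$$

We show by induction on $|V|$ that $|w(V,G)|\le1$ for every family $G$ of subsets of $V$ of size at most $L$.

If $G$ has no members, then $w=(z-\delta)^{|V|}=1$. If $\emptyset\in G$, then $w=0$. These two cases cover $V=\emptyset$.

Otherwise choose $\{i_1,\dots,i_s\}\in G$. Sort the sets $J$ by the first index $r$ with $i_r\in J$, as in the clause branching of Monien and Speckenmeyer [14]. This gives

$$w(V,G)=-\delta\sum_{r=1}^s z^{r-1}\,w(V_r,G_r),$$

where $V_r=V\setminus\{i_1,\dots,i_r\}$ and $G_r=\{F\cap V_r:F\in G,\ i_r\notin F\}$. By induction,

$$|w(V,G)|\le\delta\sum_{r=1}^sz^{r-1}=z^s-1\le z^L-1=1.\qquad\blacksquare$$

### D. Consequences for shallow states

**Theorem 2.** *Let $\psi$ be an $n$-qubit state whose projector is a product of commuting projectors, each acting on at most $L$ qubits. Any depth-$D$ state qualifies, with $L=2^D$.*

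*(a) For all $x,y$,*

$$|\psi_x\psi_y|\le2^{-|x\oplus y|/L},\qquad\text{and}\qquad\omega_n(\psi)\le2^{-n/L}.$$

*(b) For $k=\alpha n$ with $1/2\le\alpha\le1$,*

$$\omega_k(\psi)\le2^{-(1-2\sqrt{\alpha(1-\alpha)})\,n/L}.$$

*(c) The Hamming weight $|x|$ of a computational-basis sample satisfies*

$$\Pr\big[\,\big||x|-\mathbb E|x|\big|\ge\Delta\,\big]\le2\cdot2^{-\Delta^2/(Ln)}\qquad(\Delta>0).$$

*Part (c) also holds if $\psi$ has any number of additional, unmeasured qubits.*

*Proof of (a).* The element $\langle x|W_I|y\rangle$ vanishes if $I$ contains a site where $x$ and $y$ differ. Eq. (3) therefore gives $|\psi_x\psi_y|\le(1-q)^{|x\oplus y|}$. Hence

$$\omega_n\le2^{-n/L}\sum_x|\psi_x\psi_{\bar x}|\le2^{-n/L},$$

where the last step is the Cauchy–Schwarz inequality. $\blacksquare$

Parts (b) and (c) are proved in Appendix B.

A product of $n/L$ GHZ states on $L$ qubits each has $|\psi_x\psi_{\bar x}|=\omega_n=2^{-n/L}$ for $x=0^n$. Thus (a) is sharp, and the rate $q$ in Theorem 1 cannot be increased.

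The same state has $\mathrm{Var}|x|=Ln/4$, so the exponent in (c) is optimal up to an absolute constant. For comparison, the bound of Ref. [10] on deviations from the median is $\exp[-\Omega(\Delta^2/(4^Dn))]$.

## III. Block PQST protocols

From now on $L=2^D$. We use the GHZ measurements of Refs. [4–6].

A block of $m\le L$ qubits has two settings, labelled by a bit $b$. Both measure all the parities $Z_iZ_j$ in the block. Setting $b=0$ also measures $X^{\otimes m}$, and setting $b=1$ also measures $Y\otimes X^{\otimes(m-1)}$. Each is implemented by a binary tree of CNOT gates of depth at most $D$, followed by a single-qubit gate on the root.

Setting $b$ reveals the value of:

- every string in $\{\mathbb 1,Z\}^{\otimes m}$ with an even number of $Z$ letters;
- every string in $\{X,Y\}^{\otimes m}$ whose number of $Y$ letters has parity $b$.

Suppose a random setting reveals $P$ with probability $p_P$. Output the observed sign divided by $p_P$ when it does, and zero otherwise. This estimator is unbiased and has variance at most $1/p_P$.

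### A. X shadow tomography

Split the qubits into $r=\lceil n/L\rceil$ blocks of size at most $L$. Every anti-diagonal string is revealed by exactly one of the $2^r$ settings $b\in\{0,1\}^r$. Hence

$$\Lambda_D(n,n)\le2^r.\tag{4}$$

To include the diagonal, add the computational basis and choose uniformly among the $2^r+1$ settings. At $D=0$ this is the set $\zeta_X$ of Ref. [3].

Write an X-structured observable as $O=O_d+O_{ad}$, with $O_{ad}=\sum_bO_b$. Here $O_d$ is diagonal and $O_b$ collects the anti-diagonal strings revealed by setting $b$. Output $2^r+1$ times the measured value of the part assigned to the chosen setting. This estimator is unbiased.

For $g\in\{0,1\}^r$, let $X_g$ flip every qubit of each block $j$ with $g_j=1$. Then $X_gO_{ad}X_g=\sum_b(-1)^{g\cdot b}O_b$. Squaring and averaging over $g$ gives $\sum_bO_b^2=\mathbb E_gX_gO_{ad}^2X_g$.

The norms of $O_d$ and $O_{ad}$ equal their largest entries in modulus, so both are at most $\|O\|_\infty$. For every state, therefore,

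$$\mathrm{Var}[\hat O]\le(2^r+1)\,\mathrm{Tr}\Big[\rho\Big(O_d^2+\sum_bO_b^2\Big)\Big]\le2(2^r+1)\|O\|_\infty^2.\tag{5}$$

### B. Non-X shadow tomography

A GHZ block is useful both when it is entirely active and when it is entirely inactive. One setting can therefore serve many active sets at once.

Let $D\ge1$ and $k<n$. Put $s=\lfloor k/L\rfloor$, and choose an integer $t\ge0$ with $tL\le n-k-1$. After a uniformly random permutation, divide the qubits into:

1. $s+t$ full blocks of size $L$;
2. one short block of size $k-sL$, absent if this number is zero;
3. $n-k-tL\ge1$ single qubits.

Measure each block in an independent, uniformly random GHZ setting, and measure the single qubits in the $Z$ basis. Appendix C shows that this protocol gives

$$\Lambda_D(n,k)\le(tL+1)(tL+2)\,\binom nk\,\frac{2^{s+t}}{\binom{s+t}s}.\tag{6}$$

## IV. Sample complexity

### A. X-tomography

**Theorem 3.** *For single-copy, ancilla-free measurements of depth $D$, the following hold with absolute implied constants. The lower bounds in (b)–(d) allow adaptive protocols.*

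*(a) $2^{n/2^D}\le\Lambda_D(n,n)\le2^{\lceil n/2^D\rceil}$.*

*(b) Let an X-structured observable with $\|O\|_\infty\le1$ be named after the measurements. Estimating it within $\epsilon\le1/6$, with probability $2/3$, takes $\Theta(2^{n/2^D}/\epsilon^2)$ copies in the worst case.*

*(c) Learning an unknown X-state within trace-norm error $\epsilon\le1/20$, with probability $9/10$, takes $\Theta(2^{n+n/2^D}/\epsilon^2)$ copies.*

*(d) For $D\le\log_2n$ there is an anti-diagonal observable of norm one for which the task in (b) needs $\Omega(2^{n/2^D}/(n^3\epsilon^2))$ copies even if the observable is known in advance.*

*Proof.* By Eq. (2) and Theorem 2(a), Lemma 1 applies to $\mathcal O=\{X,Y\}^{\otimes n}$ with $\kappa=2^{-n/L}$. This gives the lower bounds in (a) and (b). The upper bounds follow from Eqs. (4) and (5) and Chebyshev's inequality.

For the upper bound in (c), run the protocol of Sec. III A on $N$ copies. Form $\hat\rho$ from the estimates of the $2^{n+1}-1$ nonidentity X-structured strings. Each estimate has variance at most $(2^r+1)/N$, so

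$$\mathbb E\|\hat\rho-\rho\|_1^2\le2^n\,\mathbb E\|\hat\rho-\rho\|_{\rm HS}^2\le\frac{2^{n+1}(2^r+1)}N .$$

Markov's inequality completes this bound. The lower bounds in (c) and (d) are proved in Appendix D. $\blacksquare$

In particular, overhead polynomial in $n$ is possible exactly when $D\ge\log_2n-\log_2\log_2n-O(1)$.

### B. Non-X tomography

Let $h$ be the binary entropy in bits.

**Theorem 4.** *Let $1\le k\le n$, $\alpha=k/n$ and $R_D=\Lambda_D(n,k)/\binom nk$.*

*(a) $R_0=2^k$.*

*(b) If $k\le n/2$ and $D\ge1$, then $1\le R_D\le2k^3$.*

*(c) If $k>n/2$ and $D\ge1$, then, for an absolute constant $C$,*

$$2^{(1-2\sqrt{\alpha(1-\alpha)})\,n/2^D}\ \le\ R_D\ \le\ Cn^4\,2^{(1-h(\alpha))\,n/2^D}.$$

*(d) The lower bound in (c) improves to $2^{(1-h(\alpha))n/2^D}$ if $D=1$. It also does so at every depth if only Clifford circuits with computational-basis readout are allowed.*

The proof is in Appendix C. Part (a) says that the Pauli settings of Ref. [3] are optimal for this task without entangling gates. It agrees with the general single-qubit result of Ref. [8].

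Parts (b) and (c) locate the threshold. Up to $k=n/2$, one layer is within a factor $2k^3$ of any depth. For fixed $\alpha>1/2$, coming within a polynomial factor requires depth $\log_2n-\log_2\log_2n-O(1)$.

The two exponents in (c) agree at $\alpha=1$. The lower one is always at least $\ln2\approx0.69$ times the upper one.

### C. Ancillas and connectivity

Ancillas can join GHZ blocks, so they have to be counted.

**Proposition 5.** *Suppose each depth-$D$ measurement may act on the copy together with $a$ fresh ancilla qubits in the state $|0\rangle$. Then the lower bounds in Theorem 3(a)–(c) hold after division by $2^a$. Conversely, for $D\ge2$, $r'=\lceil n/(2^D-3)\rceil$ and $a<r'$, variance $2^{r'-a}$ is attainable for all anti-diagonal strings.*

Appendix E gives the proof.

Restricted connectivity enters only through the light cone. On a line with nearest-neighbour gates and $D\ge1$, light cones contain at most $2D$ qubits. A GHZ basis on $2D$ consecutive qubits is also reachable in depth $D$, by growing it from the middle pair. Theorem 3(a)–(c) therefore holds on a line with $2^D$ replaced by $2D$.

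## V. Conclusion

For single-copy, ancilla-free measurements, the overhead $2^n$ of X-tomography can be lowered to $2^{\lceil n/2^D\rceil}$ at depth $D$, and not below $2^{n/2^D}$. For Pauli strings of active order at most $n/2$, one layer already removes the exponential factor $2^k$. The erasure identity behind the lower bounds applies to any commuting local projectors, and it gives the optimal depth dependence in the Chernoff bound for shallow circuits.

One constant remains undetermined. For $1/2<k/n<1$ and non-Clifford circuits of depth at least two, the exponents in Theorem 4(c) differ by a factor of at most $1/\ln2$. We do not know whether such circuits can beat GHZ blocks within this window.

## Appendix A: Proof of Lemma 1

(a) Unbiasedness on $\mathbb 1/2^n$ and on $(\mathbb 1+O)/2^n$ gives $\mathbb E_\pi\hat O=0$ and $\mathbb E_\pi[\hat O\langle O\rangle_\psi]=1$. By the Cauchy–Schwarz inequality,

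$$\mathrm{Var}_\pi[\hat O]\;\mathbb E_\pi\langle O\rangle_\psi^2\ge1.$$

For some $O\in\mathcal O$ the second factor is at most $\kappa$.

(b) Let $\mathbb P_0$ and $\mathbb P_O$ be the laws of the record of $N$ measurements on $\mathbb 1/2^n$ and on $(\mathbb 1+3\epsilon O)/2^n$. The expectations of $O$ in these states differ by $3\epsilon$. Success therefore forces total variation distance at least $1/3$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_O)\ge2/9$ for every $O$.

For $y\ge-1/2$ we have $-\ln(1+y)\le-y+y^2$. Given any history, the next measurement thus contributes at most $9\epsilon^2\,\mathbb E_\pi\langle O\rangle_\psi^2$ to the divergence.

In the chain rule the histories are drawn from $\mathbb P_0$, which does not depend on $O$. Averaging over $O$ gives $2/9\le9\epsilon^2\kappa N$. $\blacksquare$

## Appendix B: Active weights and tails

We keep the notation $\delta=q/(1-q)=2^{1/L}-1\in(0,1]$.

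### 1. A two-sided inequality

Suppose $\Pi=|\psi\rangle\langle\psi|$ satisfies the hypothesis of Theorem 1. Choose a positive definite operator $u_i$ on each site, and put

$$A=\bigotimes_i(1-q+qu_i),\qquad B=\bigotimes_i(1-q+qu_i^{-1}).$$

We claim that

$$\langle A^{-1}\rangle_\psi\,\langle B^{-1}\rangle_\psi\le1.\tag{B1}$$

Let $u_I=\prod_{i\in I}u_i$. Then $\mathbb E_Iu_I=A$ and $\mathbb E_Iu_I^{-1}=B$, and $u_I$ commutes with $W_I$. For any vectors $f,f'$, Eq. (3) and the Cauchy–Schwarz inequality give

$$|\langle f|\Pi|f'\rangle|=\big|\mathbb E_I\langle f|u_I^{1/2}W_Iu_I^{-1/2}|f'\rangle\big|\le\sqrt{\langle f|A|f\rangle\langle f'|B|f'\rangle}.$$

Taking $f=A^{-1}\psi$ and $f'=B^{-1}\psi$ proves Eq. (B1).

### 2. Proof of Theorem 2(b)

The case $k=n$ is part (a), so let $n/2\le k<n$. Regard $\psi\otimes\psi$ as a state on $n$ sites, where site $i$ holds both copies of qubit $i$. Its projector is again a product of commuting projectors, each on at most $L$ sites.

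Put $\sigma_i=Z_i\otimes Z_i$ and $u_i=u^{\sigma_i}$ for a number $u\ge1$. There are constants $c_0,c_1\ge0$ with

$$A^{-1}=\prod_i(c_0-c_1\sigma_i),\qquad B^{-1}=\prod_i(c_0+c_1\sigma_i).$$

Every moment $\langle\prod_{i\in J}\sigma_i\rangle=\langle\prod_{i\in J}Z_i\rangle_\psi^2$ is nonnegative. Hence $\langle A^{-1}\rangle\le\langle B^{-1}\rangle$, and Eq. (B1) gives $\langle A^{-1}\rangle\le1$.

Keeping only the pairs $(x,y)$ at distance $k$ in this expectation yields

$$\omega_k\le2^{-n/L}(1+\delta/u)^k(1+\delta u)^{n-k}.\tag{B2}$$

By continuity, some $u\ge1$ satisfies $k\ln(1+\delta/u)=(n-k)\ln(1+\delta u)$. The sum of these two equal terms is

$$2\sqrt{k(n-k)}\,\sqrt{\ln(1+\delta/u)\ln(1+\delta u)}\ \le\ 2\sqrt{k(n-k)}\,\ln(1+\delta).$$

The inequality uses concavity of $v\mapsto\ln\ln(1+e^v)$, which is equivalent to $\ln(1+e^v)\le e^v$. Substituting into Eq. (B2), with $1+\delta=2^{1/L}$, proves the claim. $\blacksquare$

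### 3. Proof of Theorem 2(c)

Let $S=\sum_iZ_i=n-2|x|$, where the sum is over the measured qubits. Take $u_i=e^{vZ_i}$ on these qubits and $u_i=\mathbb 1$ on any others. Define $g$ and $\lambda$ by

$$1-q+qe^{\pm v}=e^{g\pm\lambda}.$$

Every $\lambda>0$ arises from some $v>0$. Eq. (B1) becomes $\langle e^{\lambda S}\rangle\langle e^{-\lambda S}\rangle\le e^{2ng}$.

Eliminating $v$ gives $\cosh\lambda=\cosh g+\delta\sinh g$. By convexity of the exponential,

$$e^{\delta g}\le\tfrac{1+\delta}2e^g+\tfrac{1-\delta}2e^{-g}=\cosh\lambda\le e^{\lambda^2/2}.$$

Thus $2g\le\lambda^2/\delta$. Applying Jensen's inequality to one of the two factors, we obtain

$$\langle e^{\pm\lambda(S-\langle S\rangle)}\rangle\le e^{n\lambda^2/\delta}.$$

Markov's inequality with $\lambda=\delta\Delta/n$ bounds each tail by $e^{-\delta\Delta^2/n}$. Finally, $\delta\ge(\ln2)/L$. $\blacksquare$

## Appendix C: Non-X observables

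### 1. Proof of Eq. (6)

Fix a $k$-active string $P$ and put $M=tL$, an even number. The setting reveals $P$ if the following three events occur.

1. The active set of $P$ is the union of the short block and $s$ full blocks. This has probability $\binom{s+t}s/\binom nk$.
2. The setting of each active block matches the parity of its $Y$ letters. Given a permutation satisfying event 1, this has probability at least $2^{-s-1}$.
3. Each of the $t$ inactive blocks contains an even number of $Z$ letters.

Given event 1, the inactive letters are arranged uniformly at random. Consider the $M$ positions in the inactive blocks together with one fixed single qubit. Condition on the number of $Z$ letters in these $M+1$ positions.

If this number is odd, at least one of the letters is $Z$. If it is even, at least one is $\mathbb 1$, because $M+1$ is odd. In either case, with probability at least $1/(M+1)$, the single qubit receives a letter that leaves an even number $2j$ of $Z$ letters in the blocks.

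Event 3 then has probability $c_j/\binom M{2j}$, where

$$\sum_{j=0}^{M/2}c_jx^{2j}=\Big[\frac{(1+x)^L+(1-x)^L}2\Big]^t\ge2^{-t}(1+x)^M\qquad(x>0).$$

The sequence $(c_j)$ is positive and log-concave, being a convolution of the positive log-concave sequences $\big(\binom L{2i}\big)_i$. So for each $j$ there is an $x>0$ at which $c_jx^{2j}$ is the largest of the $M/2+1$ terms. At that $x$,

$$c_j\ge\frac{2^{-t}(1+x)^Mx^{-2j}}{M/2+1}\ge\frac{2^{-t}}{M/2+1}\binom M{2j}.$$

Multiplying the probabilities gives

$$p_P\ge\frac{\binom{s+t}s\,2^{-s-t}}{\binom nk(M+1)(M+2)}.\qquad\blacksquare$$

### 2. Proof of Theorem 4

(a) Choose $k$ qubits at random, measure each in a random $X$ or $Y$ basis, and measure the rest in the $Z$ basis [3]. Each $k$-active string is revealed with probability $1/(\binom nk2^k)$.

For the lower bound, let $\mathcal O$ consist of the $\binom nk2^k$ strings of active order $k$ that have no identity letter. For a pure product state with $z_i=\langle Z_i\rangle$,

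$$\sum_{P\in\mathcal O}\langle P\rangle^2=\sum_{|J|=k}\ \prod_{i\in J}(1-z_i^2)\prod_{i\notin J}z_i^2\le1.$$

Now apply Lemma 1(a).

(b) The lower bound follows from Lemma 1(a), Eq. (2) and $\omega_k\le1$.

For the upper bound, use Eq. (6) at depth one, with $s=\lfloor k/2\rfloor$ and $t=\lfloor(k-1)/2\rfloor$. Then $s+t=k-1$ and $\binom{s+t}s\ge2^{s+t}/k$. Hence $R_D\le R_1\le k^2(k+1)\le2k^3$.

(c) The lower bound follows from Lemma 1(a), Eq. (2) and Theorem 2(b). For $k=n$, the upper bound follows from Eq. (4).

For $k<n$, take $t=\lfloor(n-k-1)/L\rfloor$. Then $s+t\le n/L$, $s+1\ge k/L$ and $t+1\ge(n-k)/L$. The function $H(u,v)=(u+v)\,h(u/(u+v))$ increases in both arguments. The standard entropy estimate for binomial coefficients gives

$$2^{nh(\alpha)/L}\le2^{H(s+1,t+1)}\le(s+t+3)\binom{s+t+2}{s+1}\le(s+t+3)^2\binom{s+t}s .$$

Inserting this into Eq. (6) proves the upper bound.

(d) We use the following theorem of Ref. [11]. Let $Y_1,\dots,Y_n$ be $\{0,1\}$-valued functions of independent variables, each of which influences at most $L$ of the $Y_i$. Let $\bar p$ be the average of their means. Then, for $\alpha>\bar p$,

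$$\Pr\Big[\sum_iY_i\ge\alpha n\Big]\le e^{-\mathrm{KL}(\alpha\|\bar p)\,n/L}.$$

Take $Y=x\oplus y$ for two independent samples from $\psi$. Each mean is at most $1/2$, so $\mathrm{KL}(\alpha\|\bar p)\ge(1-h(\alpha))\ln2$.

At depth one, the hypothesis holds because $\psi$ is a product over sets of at most two qubits. For a Clifford circuit, $\psi$ has stabilizer generators of weight at most $L$. Then $Y$ is a uniformly random $\mathbb F_2$-linear combination of their $X$-parts, and each coefficient influences at most $L$ bits.

In both cases $\omega_k\le2^{-(1-h(\alpha))n/L}$, and Lemma 1(a) applies. $\blacksquare$

To compare the exponents in (c), put $\theta=2\alpha-1$. Since $\binom{2j}j4^{-j}\ge1/(2j)$,

$$1-2\sqrt{\alpha(1-\alpha)}=\sum_{j\ge1}\binom{2j}j\frac{\theta^{2j}}{4^j(2j-1)}\ge\sum_{j\ge1}\frac{\theta^{2j}}{2j(2j-1)}=(1-h(\alpha))\ln2.$$

## Appendix D: Lower bounds for X-states

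For each of the $2^{n-1}$ pairs $e=\{x,\bar x\}$, put $G_e=|x\rangle\langle\bar x|+|\bar x\rangle\langle x|$. For signs $\tau_e=\pm1$, the operator $O_\tau=\sum_e\tau_eG_e$ is anti-diagonal and squares to $\mathbb 1$.

Let $\kappa=2^{-n/L}$. Every depth-$D$ state satisfies

$$\sum_e\langle G_e\rangle_\psi^2\le2\omega_n(\psi)\le2\kappa.\tag{D1}$$

### 1. Theorem 3(c)

We use Assouad's method, which Ref. [15] applies to adaptive tomography. Put $\eta=10\epsilon\le1/2$ and $\rho_\tau=(\mathbb 1+\eta O_\tau)/2^n$. Let $\mathbb P_\tau$ be the law of the record on $N$ copies, and let $\tau^e$ be $\tau$ with sign $e$ reversed.

Under any $\rho_\tau$, every outcome has at least half its $\pi$-probability. Given any history, the $\chi^2$ divergence between the next outcome under $\rho_\tau$ and under $\rho_{\tau^e}$ is therefore at most $8\eta^2\,\mathbb E_\pi\langle G_e\rangle_\psi^2$. Since $\mathrm{KL}\le\chi^2$, the chain rule and Eq. (D1) give

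$$\sum_e\mathrm{KL}(\mathbb P_\tau\|\mathbb P_{\tau^e})\le16N\eta^2\kappa .$$

Suppose $N\le2^n/(64\eta^2\kappa)$. By Pinsker's inequality, the total variation distance between $\mathbb P_\tau$ and $\mathbb P_{\tau^e}$, averaged over $e$, is at most $1/2$. For uniformly random $\tau$, any guess then gets an expected fraction of at least $1/4$ of the signs wrong.

Now guess $\tau_e$ by the sign of $\mathrm{Tr}(G_e\hat\rho)$. Each wrong sign contributes at least $2\eta/2^n$ to

$$\sum_e|\mathrm{Tr}\,G_e(\hat\rho-\rho_\tau)|\le\|\hat\rho-\rho_\tau\|_1 .$$

A successful run thus has a fraction at most $\epsilon/\eta=1/10$ of wrong signs. Including failures, the expected fraction is at most $1/5$, a contradiction. Hence $N>2^n/(6400\,\kappa\epsilon^2)$. $\blacksquare$

### 2. Theorem 3(d)

For $D\le\log_2n$, a depth-$D$ state is specified by at most $n^2$ one- and two-qubit gates and their positions. Approximate each gate within $2^{-n}/n^2$ in operator norm by an element of a fixed net. This gives a set $\mathcal N$ of depth-$D$ states, with $\ln|\mathcal N|=O(n^3)$, that comes within $2^{-n}$ of every depth-$D$ state.

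For random signs $\tau$ and fixed $\psi\in\mathcal N$, Hoeffding's inequality and Eq. (D1) give

$$\Pr_\tau\big[\,|\langle O_\tau\rangle_\psi|>y\,\big]\le2e^{-y^2/(4\kappa)} .$$

By a union bound, some $\tau$ satisfies

$$|\langle O_\tau\rangle_\psi|\le\sqrt{4\kappa\ln(4|\mathcal N|)}+2^{1-n}$$

for all depth-$D$ states. The square of the right side is $O(n^3\kappa)$. Apply Lemma 1(b) to $\mathcal O=\{O_\tau\}$. $\blacksquare$

## Appendix E: Proof of Proposition 5

*Lower bound.* Let $\{m_\Psi|\Psi\rangle\langle\Psi|\}$ be the POVM on $n+a$ qubits, so that $\sum_\Psi m_\Psi=2^{n+a}$. Put $\varphi=\langle0^a|\Psi\rangle$, and discard outcomes with $\varphi=0$. On the data qubits, the outcome $\Psi$ corresponds to $\psi=\varphi/\|\varphi\|$ and has $\pi$-probability $m_\Psi\|\varphi\|^2/2^n$.

Theorem 2(a), applied to $\Psi$, gives $|\varphi_x\varphi_{\bar x}|\le2^{-n/L}$. Hence $\omega_n(\psi)\le2^{-n/L}/\|\varphi\|^2$, and so

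$$\mathbb E_\pi\,\omega_n(\psi)\le2^{a-n/L}.$$

The lower bounds in Theorem 3(a)–(c) use only this average.

*Upper bound.* Form $r'$ blocks of size at most $L-3$, with roots $v_1,\dots,v_{r'}$. For $j\le a$, ancilla $j$ is the target of a CNOT from $v_j$ in layer 1 and of a CNOT from $v_{j+1}$ in layer 2.

In layer $\ell\ge3$, each root controls a CNOT onto the root of a sub-block of at most $2^{\ell-1}$ qubits. The CNOT tree of that sub-block occupies the earlier layers. This accommodates $1+\sum_{\ell=3}^D2^{\ell-1}=L-3$ qubits per block.

Measuring the ancillas and the non-root qubits in the $Z$ basis gives all parities $Z_iZ_j$ on the union of the first $a+1$ blocks. Measuring their roots in the $X$ basis and multiplying the outcomes gives the all-$X$ string on that union, since each ancilla's $X$ factor appears twice. Measuring $v_1$ in the $Y$ basis instead gives the other setting.

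These $a+1$ blocks thus act as one GHZ block. The protocol of Sec. III A then applies with $r'-a$ blocks. $\blacksquare$
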